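\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}

\title{A Simple Unconditional Hardness Proof for\\ Regret Minimization in Bounded-Memory Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bounded-memory game the state is the list of the last few public outcomes, and a defender tries to earn as much as the best map from states to actions. Blocki, Christin, Datta and Sinha proved that, with imperfect information and $n$ states, no efficient defender guarantees average regret $\gamma<1/(8n^\beta)$ unless $\mathsf{NP}=\mathsf{RP}$. Their proof rests on the inapproximability of MAX3SAT.

We give a one-page proof that uses no reduction and no complexity assumption. The defender picks one of two hidden coins and calls its value. The adversary plants one parity relation among the coins. A fixed strategy profits from the relation, while a counting argument shows that a learner cannot find it in polynomially many rounds. A small change to the rewards extends the theorem to every $\gamma$ that tends to zero.
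\end{abstract}

\section{Introduction}

An auditor inspects a few records each day and learns nothing about the others. A simple audit policy chooses today's inspection from the findings of the last $m$ days. Can the auditor learn to do about as well as the best such policy? Blocki, Christin, Datta and Sinha~\cite{BCDS} introduced \emph{bounded-memory games} to study questions of this kind. Their main theorem \cite[Theorem 1]{BCDS} says that, unless $\mathsf{NP}=\mathsf{RP}$, no efficient defender comes within $\gamma<1/(8n^\beta)$ per round of the best policy. Here $n$ is the number of states and $\beta>0$ is any constant. The theorem holds even if the adversary fixes all her actions in advance.

Their proof starts from H{\aa}stad's $7/8$ inapproximability theorem~\cite{Hastad}. It needs a system of penalties so that a clause is not paid for twice, a simulation on false histories to extract an assignment from the defender, and copies of the variables to reach the range $n^{-\beta}$.

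We prove the theorem without any of these steps. The only ingredient we keep is a De Bruijn sequence, which lets a policy tell the time. The point is that an efficient defender has only polynomially many rounds, and in a suitable game that is too few however much he computes. The complete proof is in Section~\ref{sec:hardness}. It also covers their second hardness theorem \cite[Theorem 2]{BCDS}, which assumed the randomized exponential time hypothesis (ETH).

Table~\ref{tab} lists the results. The appendices contain two extensions, and the main proof uses neither. Appendix~\ref{app:tight} treats every $\gamma\to0$. Appendix~\ref{app:informed} shows that $\mathsf{NP}$-hardness remains when the defender is told the adversary's distribution.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
Approximation & Blocki et al.~\cite{BCDS} & This paper\\
\hline\hline
$\gamma<1/(8n^\beta)$ & hard unless $\mathsf{NP}=\mathsf{RP}$ & hard (Theorem~\ref{thm:main})\\
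\hline
$\gamma<1/(8\log^2n)$ & hard under randomized ETH & hard (Theorem~\ref{thm:main})\\
\hline
any $\gamma\to0$ & open & hard (Theorem~\ref{thm:tight})\\
\hline
small constant $\gamma$ & time $n^{O(1/\gamma)}$ suffices & $n^{\Omega(1/\gamma)}$ needed (Theorem~\ref{thm:tight})\\
\hline
\end{tabular}
\caption{Regret minimization with imperfect information. The last column is unconditional.}
\label{tab}
\end{table}

\section{Related Work}

The reduction of~\cite{BCDS} is related to one of Even-Dar, Kakade and Mansour~\cite{EKM} for Markov decision processes with adversarial transitions. Abbasi-Yadkori et al.~\cite{ABKSS} showed that such processes are as hard as agnostic parity learning, using policies that compute a running parity. Our best strategy also computes one. Liu, Wang and Jin~\cite{LWJ} reduce 3SAT to regret minimization in general Markov games.

Our argument is an instance of the \emph{combination lock} method, in which a learner sees nothing useful until he plays a secret sequence of actions; see Krishnamurthy, Agarwal and Langford~\cite{KAL}. The closest work is that of Tian, Wang, Yu and Sra~\cite{TWYS}. They mask a lock with fresh random bits in each episode, and so replace a computational lower bound for adversarial Markov decision processes by a statistical one. We follow the same plan. Their lock is not a bounded-memory game, and we compare the constructions at the end of Section~\ref{sec:hardness}.

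Feige, Koren and Tennenholtz~\cite{FKT} study bandits whose reference policies react to the last reward. They prove an unconditional lower bound of $\Omega(1/\log^{3/2}T)$ on average regret, which already rules out polynomial convergence in a closely related model. Their adversary draws real-valued rewards from a multi-scale random process. Ours has four actions, and the analysis is a count.

Hiding a bit as the parity of random bits is standard secret sharing. Appendix~\ref{app:informed} uses the scheme of Ito, Saito and Nishizeki~\cite{ISN}, with one share per clause. Restricting a player's choices by the shares they reveal is a known idea in oblivious transfer; see Tassa~\cite{Tassa}.

\section{Preliminaries}

We use the model of~\cite{BCDS}. In round $t$ the defender and the adversary simultaneously choose actions $d^t$ and $a^t$. These produce a public outcome in a set $\mathcal O$. Given the two actions, the outcome must be independent of the past. In a game with \emph{memory $m$}, the state $\sigma^t$ is the list of the last $m$ outcomes, so there are $n=|\mathcal O|^m$ states. The defender receives a reward $P(\sigma^t,d^t,a^t)\in[0,1]$.

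With \emph{imperfect information} the defender is not shown $a^t$. We let him see all outcomes and rewards, remember the whole history, and randomize. A \emph{fixed strategy} maps states to defender actions, and $F$ is the set of these maps.

A \emph{De Bruijn sequence} of order $h$ is a cyclic binary word $s_1\cdots s_L$ of length $L=2^h$ in which every $h$-bit word occurs exactly once as a window~\cite{Good}. To obtain one, view each $h$-bit word as an edge from its first $h-1$ bits to its last $h-1$ bits. This graph is strongly connected with all in- and out-degrees equal to two, and an Euler tour spells the sequence. We rotate the sequence so that it ends in $h$ zeros.

\section{Definition of Regret}

An \emph{oblivious adversary} $A$ is a sequence of actions fixed before play. Let $\bar P(D,A,T)$ be the expected reward per round of a defender $D$ against $A$ over $T$ rounds. His regret is
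\[
\bar R(D,A,T)=\max_{f\in F}\bar P(f,A,T)-\bar P(D,A,T).
\]
Against an oblivious adversary, the $k$-adaptive regret of~\cite{BCDS} equals this quantity for every $k$. Our lower bounds therefore apply to all $k$.

\begin{definition}\label{def:eff}
A defender $D$ is an \emph{efficient $\gamma$-approximate regret minimizer} for a class of games if there is a polynomial $Q$ with the following property. For every $n$-state game in the class, every $\epsilon>0$ and every oblivious $A$,
\[
\bar R(D,A,T)<\gamma+\epsilon\qquad\text{whenever } T\ge Q(n,1/\epsilon),
\]
and $D$ plays $T$ rounds in time polynomial in $n$, $1/\epsilon$ and $T$. He may be given the game, $\epsilon$ and $T$.
\end{definition}

This spells out the running time $\mathrm{poly}(n,1/\epsilon)$ of \cite[Definition 1]{BCDS}. That time includes the rounds needed to reach regret $\gamma+\epsilon$. The original proof relies on the same bound when it takes $T=\mathrm{poly}(n)$ in \cite[Claim 2]{BCDS}. Theorems~\ref{thm:main} and~\ref{thm:tight} use only this bound on the number of rounds.

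\section{Hardness Results}\label{sec:hardness}

As in~\cite{BCDS}, we consider games of imperfect information whose action sets and outcome set have size bounded by an absolute constant, with $m=O(\log n)$. Call this class $\mathcal G$.

\begin{theorem}\label{thm:main}
Suppose that $\gamma\le1/(8\log^2n)$ for all large $n$. Then $\mathcal G$ has no efficient $\gamma$-approximate regret minimizer. In particular, it has none with $\gamma<1/(8n^\beta)$, for any $\beta>0$.
\end{theorem}

This contains Theorems 1 and 2 of~\cite{BCDS}, without their complexity assumptions. Appendix~\ref{app:tight} changes the rewards to obtain a sharper statement.

\begin{theorem}\label{thm:tight}
Let $q$ be a power of two. For infinitely many $n$, there is an $n$-state game in $\mathcal G$ in which every defender has regret at least $1/(8q)$ against some oblivious adversary after $n^{q/3}/8$ rounds. Consequently, if $\gamma\to0$ as $n\to\infty$, then $\mathcal G$ has no efficient $\gamma$-approximate regret minimizer.
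\end{theorem}

In the game for Theorem~\ref{thm:main}, the adversary hides two coins. The defender picks one, calls its value, and is paid if he is right. He also writes a one-bit note into the state.

\medskip
\noindent\textbf{Defender Actions:} a \emph{pick} $x$, a \emph{call} $y$ and a \emph{note} $c$, each in $\bits$.

\noindent\textbf{Adversary Actions:} two \emph{coins} $e_0,e_1\in\bits$.

\noindent\textbf{Outcomes and States:} the outcome is $(z,c)$, where $z=y\oplus e_x$ is the \emph{error bit}. There are $n=4^m$ states, and play starts in the all-zero state.

\noindent\textbf{Rewards:} the defender receives $1-z$.

\medskip
\noindent\textbf{Adversary Strategy:} Let $L=2^h$ with $1\le h\le m$. Play lasts for $N$ phases of $L$ rounds, so $T=NL$. The adversary has a \emph{password} $p\in\bits^L$. Write $e^i_0,e^i_1$ for the coins in round $i$ of a phase. Independently for each phase, she draws the $2L$ coins uniformly subject to
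\begin{equation}\label{eq:parity}
e^1_{p_1}\oplus e^2_{p_2}\oplus\dots\oplus e^L_{p_L}=0 .
\end{equation}
She does this before play begins, so the result $A_p$ is a random oblivious adversary. A phase can be generated by choosing any one coin in~\eqref{eq:parity}, tossing all the other coins, and solving for the chosen one. Hence:
\begin{quote}
$(*)$ Any set of coins of a phase that omits a coin in~\eqref{eq:parity} consists of independent fair bits.
\end{quote}

\noindent\textbf{Analysis:} There are two steps. A fixed strategy that knows $p$ makes one sure call per phase. A defender who does not know $p$ sees pure noise until his picks spell it.

\begin{claim}\label{cl:fixed}
For every $p$ there is a fixed strategy $f_p$ whose last call in each phase is always right against $A_p$, and
\[
\E\,\bar P(f_p,A_p,T)=\frac12+\frac1{2L}.
\]
\end{claim}

\begin{claim}\label{cl:learner}
Let $p$ be uniformly random, and let $Z\in\bits^T$ be the error bits of any defender $D$ against $A_p$. If $u:\bits^T\to[0,1]$ has mean $\bar u$ on uniform strings, then $\E\,u(Z)\le\bar u+N/2^L$. In particular,
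\[
\E\,\bar P(D,A_p,T)\le\frac12+\frac N{2^L}.
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $D$ is such a minimizer. Let $m$ be a large power of two, and set
\[
L=m^2,\qquad T=2^{L-2},\qquad \epsilon=\frac1{8L}.
\]
Then $h=2\log_2m\le m$, the number $N=T/L$ is an integer, and $N/2^L=1/(4L)$. By the two claims,
\[
\E\,\bar R(D,A_p,T)\ge\frac1{2L}-\frac1{4L}=\frac1{4L}.
\]
On the other hand, $\log n\ge m$ gives $\gamma+\epsilon\le1/(4L)$, and $T=2^{m^2-2}$ exceeds $Q(4^m,8m^2)=2^{O(m)}$. So $D$ has regret less than $1/(4L)$ against every oblivious adversary, a contradiction.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:fixed}]
Let $s$ be the De Bruijn sequence of order $h$. In any state, the last $h$ notes equal $s_{i-h}\cdots s_{i-1}$ for exactly one $i\in\{1,\dots,L\}$, with indices taken modulo $L$. In that state $f_p$ plays
\[
x=p_i,\qquad y=\text{the latest error bit},\qquad c=s_i .
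\]
From the all-zero state, $i$ runs through $1,\dots,L$ in every phase. Each error bit is the previous error bit XOR the coin just picked, so it is the parity of all coins picked so far. By~\eqref{eq:parity}, it is $0$ at the end of every phase. In round $i<L$ of a phase it is therefore $e^1_{p_1}\oplus\dots\oplus e^i_{p_i}$, which is fair by $(*)$. The expected reward per phase is $1+(L-1)/2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:learner}]
By averaging over his random bits, we may assume that $D$ is deterministic. Everything he sees is determined by his own actions and his error bits. So each string $w\in\bits^T$ determines the actions he plays if his error bits are $w$. Let $B_p$ be the set of strings $w$ for which his picks in some phase spell $p$.

Fix $p$ and $w\notin B_p$, and let $x^t,y^t$ be the picks and calls that $w$ determines. By induction on the rounds, $Z=w$ if and only if, for every $t$, coin $x^t$ of round $t$ has the value $y^t\oplus w_t$. This prescribes the values of $T$ specific coins, which omit a coin in~\eqref{eq:parity} in every phase. By $(*)$ and the independence of the phases, $\Pr[Z=w\mid p]=2^{-T}$.

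Summing over $w\notin B_p$ and taking complements gives $\Pr[Z\in B_p\mid p]=|B_p|/2^T$. Hence
\[
\E[u(Z)\mid p]\le\sum_{w\notin B_p}\frac{u(w)}{2^T}+\frac{|B_p|}{2^T}\le\bar u+\frac{|B_p|}{2^T}.
\]
Each $w$ lies in at most $N$ of the $2^L$ sets $B_p$, one for each phase. So the last term averages over $p$ to at most $N/2^L$. For the final assertion, let $u$ be the fraction of zeros.
\end{proof}

The lock of Tian et al.~\cite{TWYS} relies on transitions that depend on the current state: after one wrong move, the process stays off the rewarding path. A bounded-memory game cannot do this, since its outcomes depend only on the current actions and it forgets a wrong move after $m$ rounds. The penalties in~\cite{BCDS} were designed to overcome the same forgetfulness. Under~\eqref{eq:parity}, the game has nothing to remember. A defender who makes one wrong pick has missed a coin, and he can never go back to look at it.

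\section{Open Questions}

For imperfect information, Theorem~\ref{thm:tight} answers two questions of \cite[Section 8]{BCDS}. Hardness does extend to $\gamma=1/\log n$, and the running time $n^{O(1/\gamma)}$ of \cite[Theorem 5]{BCDS} cannot be improved to $n^{o(1/\gamma)}$. We leave two questions. (1)~Does Theorem~\ref{thm:tight} hold with rewards that ignore the state, as in the proof of Theorem~\ref{thm:main}? (2)~What is the best running time, as a function of $\gamma$, with perfect information? Our argument does not apply there, because a defender who sees both coins can find $p$ by linear algebra.

\begin{thebibliography}{99}

\bibitem{BCDS}
Blocki, J., Christin, N., Datta, A., Sinha, A.:
Adaptive regret minimization in bounded-memory games.
In: GameSec (2013). arXiv:1111.2888 (numbering follows the arXiv version).

\bibitem{Hastad}
H{\aa}stad, J.:
Some optimal inapproximability results.
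Journal of the ACM \textbf{48}(4) (2001) 798--859.

\bibitem{EKM}
Even-Dar, E., Kakade, S., Mansour, Y.:
Experts in a Markov decision process.
In: NIPS (2004).

\bibitem{ABKSS}
Abbasi-Yadkori, Y., Bartlett, P., Kanade, V., Seldin, Y., Szepesv\'ari, C.:
Online learning in Markov decision processes with adversarially chosen transition probability distributions.
In: NIPS (2013).

\bibitem{LWJ}
Liu, Q., Wang, Y., Jin, C.:
Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits.
In: ICML (2022). arXiv:2203.06803.

\bibitem{KAL}
Krishnamurthy, A., Agarwal, A., Langford, J.:
PAC reinforcement learning with rich observations.
In: NIPS (2016). arXiv:1602.02722.

\bibitem{TWYS}
Tian, Y., Wang, Y., Yu, T., Sra, S.:
Online learning in unknown Markov games.
In: ICML (2021). arXiv:2010.15020.

\bibitem{FKT}
Feige, U., Koren, T., Tennenholtz, M.:
Chasing ghosts: Competing with stateful policies.
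In: FOCS (2014). arXiv:1407.7635.

\bibitem{ISN}
Ito, M., Saito, A., Nishizeki, T.:
Secret sharing scheme realizing general access structure.
In: IEEE Globecom (1987) 99--102.

\bibitem{Tassa}
Tassa, T.:
Generalized oblivious transfer by secret sharing.
Designs, Codes and Cryptography \textbf{58} (2011) 11--21.

\bibitem{Good}
Good, I.J.:
Normal recurring decimals.
Journal of the London Mathematical Society \textbf{21} (1946) 167--169.

\bibitem{Tovey}
Tovey, C.A.:
A simplified NP-complete satisfiability problem.
Discrete Applied Mathematics \textbf{8} (1984) 85--89.

\end{thebibliography}

\appendix

\section{Hardness for Every Vanishing $\gamma$}\label{app:tight}

The sure call stays in the state for $m$ rounds, so the game can pay for it $m$ times.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Add a flag $g\in\bits$ to the adversary's action, and let the outcome be $(z,c,g)$. Then $n=8^m$. The reward is $1$ if some outcome in the current state has $g=1$ and $z=0$, and it is $0$ otherwise. The adversary draws her coins as before and sets $g=1$ exactly in the last round of each phase. The flags follow a fixed schedule, and the rewards are determined by the error bits. So the proof of $\E\,u(Z)\le\bar u+N/2^L$ is unchanged. The last call of $f_p$ in each phase is still always right.

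Let $m$ be a large power of two, $L=qm$ and $T=2^{L-3}=n^{q/3}/8$. Then $h\le m\le L$, and $N\ge2$ is an integer. A right call at the end of a phase is paid in the first $m$ rounds of the next phase. The average reward is therefore
\[
u(Z)=\frac mT\,\bigl|\{1\le j<N: Z_{jL}=0\}\bigr|.
\]
The strategy $f_p$ earns $\mu=m(N-1)/T\ge1/(2q)$, while $\bar u=\mu/2$. So every defender has expected regret at least
\[
\frac\mu2-\frac N{2^L}\ge\frac1{4q}-\frac1{8L}\ge\frac1{8q},
\]
and some action sequence forces at least this much.

Now suppose that $\gamma\to0$ and that Definition~\ref{def:eff} holds with polynomial $Q$. Take a power of two $q>3\deg Q$, and $\epsilon=1/(16q)$. For large $n$ we have $T\ge Q(n,1/\epsilon)$ and $\gamma+\epsilon\le1/(8q)$, a contradiction.
\end{proof}

For constant $\gamma\le1/16$, take the largest power of two $q\le1/(16\gamma)$. The theorem then gives a horizon beyond $n^{1/(96\gamma)}/8$ at which the regret can still be $2\gamma$. This is the last entry of Table~\ref{tab}.

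\section{Hardness for an Informed Defender}\label{app:informed}

The reduction of~\cite{BCDS} has a feature that their theorem does not state: it still works if the defender is told the formula. We show that the parity idea gives this too, from ordinary satisfiability.

Call the defender \emph{informed} if he is given a circuit of size $\mathrm{poly}(n)$ from which the adversary samples each phase independently. He need only meet the bound of Definition~\ref{def:eff} in expectation over her samples.

\begin{theorem}\label{thm:informed}
Let $\beta>0$ and $\gamma<1/(8n^\beta)$. If $\mathcal G$ has an informed efficient $\gamma$-approximate regret minimizer $D$, then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

\begin{proof}
Take a 3CNF formula. As in~\cite{Tovey}, give each occurrence of a variable its own copy, and join the copies by a cycle of implications. This preserves satisfiability and leaves each literal in at most two clauses. Call the result $\phi$ and its clauses $C_1,\dots,C_\ell$. Add unused variables until there are $L-1$ variables, for the least possible $L=2^h$.

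\smallskip
\noindent\emph{The game.} The defender plays $(x,y,c)$ as before. The adversary plays $e_0,e_1\in\bits^2$ and $b\in\{0,1,\bot\}$. The outcome is $(e_x,y,c)$. The reward is $1$ if $y=b$, and $0$ otherwise. Let $m=h\lceil1/\beta\rceil$. Then $n=16^m$ is polynomial in $L$, and $\gamma<1/(8L)$.

For each phase the adversary draws fresh fair bits $r_1,\dots,r_\ell$. In round $i<L$ she plays $b=\bot$. For $v\in\bits$, her word $e_v$ lists the bits $r_j$ of the clauses satisfied by setting variable $i$ to $v$, in order of $j$ and padded with zeros. In round $L$ she plays $e_0=e_1=00$ and $b=r_1\oplus\dots\oplus r_\ell$. The defender's first $L-1$ picks in a phase form an assignment.

\smallskip
\noindent\emph{The algorithm.} Simulate $D$ with $\epsilon=1/(8L)$ for $\lceil Q(n,8L)\rceil$ phases. Accept if the assignment of some phase satisfies $\phi$. This takes polynomial time and never accepts an unsatisfiable formula. Suppose that $\phi$ is satisfiable, and let $\delta$ be the probability of rejection.

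\smallskip
\noindent\emph{A fixed strategy is paid in every phase.} Fix a satisfying assignment. For each $j$, let $i(j)$ be the index of a variable whose value satisfies $C_j$. The strategy keeps time with its notes, as in Claim~\ref{cl:fixed}, and picks according to the assignment. In round $i$ it calls $y_i=\bigoplus_{j:\,i(j)<i}r_j$. This is a function of the state: $y_1=0$, and for $i>1$ the latest outcome contains $y_{i-1}$ and, in fixed positions, every $r_j$ with $i(j)=i-1$. Finally, $y_L=b$.

\smallskip
\noindent\emph{In each phase, $D$ goes unpaid with probability at least $\delta/2$.} Fix his random bits and the earlier phases. Consider the vectors $r$ for which his assignment in this phase violates $\phi$. For such an $r$, flip the bit $r_j$ of the first violated clause. He was never shown this bit. So, by induction on the rounds, the flip changes nothing he sees before his last call. It leaves his assignment and his call unchanged, and it changes $b$. The flip therefore pairs up these vectors, and he is unpaid on exactly one vector of each pair. The bound follows because, overall, his assignment in this phase violates $\phi$ with probability at least $\delta$.

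\smallskip
Only the last round of a phase can pay, so the expected regret is at least $\delta/(2L)$. It is also less than $\gamma+\epsilon<1/(4L)$. Hence $\delta<1/2$, and 3SAT is in $\mathsf{RP}$.
\end{proof}

\end{document}
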